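\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}\def\e{\mathbf{e}}\def\w{\mathbf{w}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\K{\mathbf{K}}
\def\M{\mathbf{M}}\def\P{\mathbf{P}}\def\Q{\mathbf{Q}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\cT{\mathcal{T}}\def\cU{\mathcal{U}}\def\cQ{\mathcal{Q}}
\def\eps{\varepsilon}\def\op{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Exponential rank conditions for semidefinite relaxations\\ in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known rank conditions for the degree-$n$ relaxation of the Moment-SOS hierarchy require the moment matrix to have rank at most linear in $n$. We determine what an arbitrary rank $r$ guarantees for problems with a ball constraint. The low-degree pseudo-moments are within $O(n^{-2}\log^2(2+r/n))$ of the moments of a probability measure whose mean constraint violation obeys the same bound. The constant is independent of the numbers of variables and constraints, and the order is optimal for all $n<r\le 2^n$. For problems with condition number $\kappa$, the relaxation is exact as soon as $r\le n(e^{cn/\sqrt\kappa}-2)$, and the exponent is optimal up to the value of $c$. In particular, with a unique well-conditioned minimizer, an optimal moment matrix has either rank one or rank exponential in $n$.
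\end{abstract}

\section{Introduction}

We study the polynomial optimization problem (POP)
\[
\P:\quad f^*=\min\{f(\x):\x\in\K\},\qquad
\K=\{\x\in\R^d: g_j(\x)\ge0,\ j=1,\ldots,m\}\neq\emptyset ,
\]
called a QCQP when all data have degree at most two. Put $g_0=1$, $d_j=\lceil\deg(g_j)/2\rceil$ and $v=\max_jd_j$. The Moment-SOS hierarchy \cite{L01} bounds $f^*$ from below by the semidefinite programs
\[
\Q_n:\quad \rho_n=\min_{\phi\in\R[\x]_{2n}^*}\{\phi(f):\ \phi(1)=1,\ \ \M_{n-d_j}(g_j\phi)\succeq0,\ j=0,\ldots,m\},
\]
and $\Q_n$ is \emph{exact} if $\rho_n=f^*$. Our question is what the single number $r=\rank\M_n(\phi)$ says about the quality of a solution $\phi$.

\paragraph{On rank conditions.}
The flatness condition $\rank\M_n(\phi)=\rank\M_{n-v}(\phi)$ of Curto and Fialkow \cite{CF} gives a representing measure on $\K$. Blekherman \cite{Blek} found a condition on $r$ alone: if $n\ge3$ and $r\le3n-3$, the moments of degree less than $2n$ come from a measure on $\R^d$. See \cite{BSV} for extensions to varieties. Lasserre \cite{L25} showed that if $r\le n-v+1$, this measure lives on $\K$. If moreover $\phi$ is optimal and $\deg f<2n$, then $\Q_n$ is exact. He observed that the same conclusion for $r\le 3n-3$ would be remarkable.

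Without further hypotheses, exactness already fails at $r=n+1$, because some univariate problems have no exact relaxation \cite{Stengle}. This leaves open what happens between rank $n$ and the full size $\binom{n+d}{d}$ of the matrix. We show that the guarantee deteriorates only logarithmically in $r/n$, and that for well-conditioned problems exactness persists up to exponential rank.

\paragraph{On error bounds.}
On the unit sphere the error of $\Q_n$ is $O(d^2/n^2)$ \cite{FF}. For a fixed Archimedean POP, the optimal worst-case rate is now known to be $n^{-2}\log^4n$ \cite{Opt,ZG}, and it is $n^{-4}$ when the gradients of the active constraints are independent \cite{Opt}. Convergence is finite under the classical optimality conditions \cite{Nie}, and \cite{Order} studies the order at which this happens. The constants in these rates grow with $d$ or depend on the instance. De Finetti theorems with little or no dependence on $d$ are known in norms weaker than the trace norm \cite{BH,JWX}. None of these error bounds exploits the rank of the solution.

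\paragraph{Contribution.}
Fix an integer $\ell\ge1$ with $\deg f,\deg g_j\le2\ell$. With $\w(\x)=(1,\x)^{\otimes\ell}$, define
\[
\|p\|=\min\{\|\A\|_{\op}:\ \A=\A^T,\ p=\w^T\A\w\},\qquad p\in\R[\x]_{2\ell}.
\]
For $\ell=1$ this is the spectral norm of the matrix of $p$. It never exceeds the Euclidean norm of the coefficient vector. Throughout we assume
\begin{equation}\label{standing}
g_1=1-|\x|^2,\qquad \|f\|\le1,\qquad\|g_j\|\le1\ \ (j=1,\ldots,m),\qquad n\ge\ell .
\end{equation}
Any POP with a ball constraint can be scaled in this way. Let $\B$ be the closed unit ball, and put
\[
\Delta(\x)=\max\{0,-g_1(\x),\ldots,-g_m(\x)\},\qquad
\eps=\eps(n,r)=\frac{\log(2+r/n)}{n}.
\]
\emph{The letters $C,c$ denote positive constants that depend only on $\ell$.} In particular they do not depend on $d$ or $m$.

The first theorem concerns the truncated $\K$-moment problem.

\begin{theorem}\label{th1}
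Let $\phi$ be feasible for $\Q_n$ with $\rank\M_n(\phi)\le r$. There is a finitely atomic probability measure $\mu$ on $\B$ such that
\[
\Big|\phi(p)-\int p\,d\mu\Big|\le C\eps^2\|p\|\quad\text{for all }p\in\R[\x]_{2\ell},
\qquad \int\Delta\,d\mu\le C\eps^2 .
\]
\end{theorem}

By duality, $\M_\ell(\phi)$ is within $C\eps^2$ of $\M_\ell(\mu)$ in trace norm. Hence any rank $e^{o(n)}$ forces asymptotic representability, however fast $d$ and $m$ grow with $n$.

For exactness we need a condition number. Given $\kappa\ge1$, call $\P$ \emph{$\kappa$-regular} if there are $\theta\in(0,1]$ and a sum of squares (SOS) $D\in\R[\x]_{2\ell}$ with $\|D\|\le1$ such that
\begin{align}
\theta(f-f^*)+\Delta&\ge D\quad\text{on }\B,\label{growth}\\
\theta(f-f^*)-D+\kappa D^2&\in\cQ_{3\ell}.\label{local}
\end{align}
Here $\cQ_k=\{\sum_{j=0}^m\sigma_jg_j:\sigma_j\text{ SOS},\ \deg\sigma_jg_j\le2k\}$. The model case is $D=\gamma|\x-\x^*|^2$. Then \eqref{growth} is quadratic growth of a penalty function, and \eqref{local} follows from a second-order condition at $\x^*$ (Corollary~\ref{cor}). Other choices of $D$ allow many minimizers, even a continuum.

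\begin{theorem}\label{th2}
Let $\phi$ be feasible for $\Q_n$ with $\rank\M_n(\phi)\le r$.

(i) For every $\lambda\ge0$,
\[
\phi(f)\ge\min_{\B}(f+\lambda\Delta)-C(1+\lambda)\eps^2 .
\]
If $\mathrm{dist}(\cdot,\K)^L\le\gamma\Delta$ on $\B$ with $L\ge1$, then $\phi(f)\ge f^*-C\eps^2-C(\gamma\eps^2)^{1/L}$.

(ii) If $\P$ is $\kappa$-regular and
\begin{equation}\label{exprank}
r\le n\big(e^{cn/\sqrt\kappa}-2\big),
\end{equation}
then $\theta(\phi(f)-f^*)\ge\phi(D)/2$. So if $\phi$ is optimal, $\Q_n$ is exact and $\phi(D)=0$.
\end{theorem}

Both theorems are optimal up to constants, already for $\ell=1$.

\begin{theorem}\label{th3}
(i) For all integers $r>n\ge1$ there are a QCQP satisfying \eqref{standing} and a feasible $\phi$ with $\rank\M_n(\phi)\le r$ such that
\[
\phi(f)\le\min_\B(f+32\Delta)-c\min(1,\eps^2).
\]

(ii) For all $n\ge1$ and $\kappa\ge C$ there is a $\kappa$-regular QCQP satisfying \eqref{standing}, with a unique minimizer, for which $\Q_n$ is not exact although every feasible $\phi$ has $\rank\M_n(\phi)\le2(n+1)e^{Cn/\sqrt\kappa}$.
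\end{theorem}

\begin{remark}
For QCQPs and $n\ge2$, the worst-case error in Theorem~\ref{th1} is therefore known at every rank. It is zero for $r\le n$ by \cite{L25}, and of order $\min(1,\eps^2)$ for all $r>n$.
\end{remark}

\section{Notation, definitions and preliminary results}

We write $\R[\x]_k$ for the polynomials of degree at most $k$, and $|\cdot|$ for the Euclidean norm. For a linear functional $\psi$ and a polynomial $\sigma$, $\sigma\psi$ is the functional $p\mapsto\psi(\sigma p)$. The matrix $\M_k(\psi)$ represents the form $p\mapsto\psi(p^2)$ on $\R[\x]_k$ in the monomial basis. A measure is identified with its integration functional. We shall twice use the following standard fact:
\begin{equation}\label{hull}
\text{the mean of an integrable map into $\R^N$ lies in the convex hull of its range.}
\end{equation}

\paragraph{Two cones.}
Let $\cU_k$ and $\cT_k$ consist of the polynomials $\sigma_0+\sigma_1(1-|\x|^2)$ and $\sigma_0+\sigma_1(4-|\x|^2)$ respectively, with $\sigma_0\in\R[\x]_{2k}$ and $\sigma_1\in\R[\x]_{2k-2}$ SOS. Then
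\[
\cT_k\subset\cU_k\subset\cQ_k,\qquad \cT_i\cT_k\subset\cT_{i+k},\qquad\cU_i\cU_k\subset\cU_{i+k}.
\]
A \emph{partition in $\cT_k$} is a finite family in $\cT_k$ with sum $1$.

Let $P\in\R[t]_k$ be nonnegative on $[a,b]$. By the Markov--Luk\'acs theorem, $P$ equals $P_1^2+(t-a)(b-t)P_2^2$ or $(t-a)P_1^2+(b-t)P_2^2$, with terms of degree at most $k$. Hence
\begin{equation}\label{subst}
h-a,\ b-h\in\cT_i\quad\Longrightarrow\quad P(h)\in\cT_{ik},
\end{equation}
and likewise for $\cU$. This applies with $i=1$ to $h=|\x-\z|^2$ on $[0,10]$ when $\z\in\B$, and to $h=\langle\e,\x\rangle$ on $[-2,2]$ when $|\e|=1$. Indeed,
\begin{align*}
10-|\x-\z|^2&=2(4-|\x|^2)+|\x+\z|^2+2(1-|\z|^2),\\
4(2\pm\langle\e,\x\rangle)&=(4-|\x|^2)+|\x\pm2\e|^2 .
\end{align*}
Since $\|p\|(1+|\x|^2)^\ell\pm p$ is SOS, \eqref{subst} with $h=|\x|^2$ also gives
\begin{equation}\label{bounded}
2^\ell\|p\|\pm p\in\cU_\ell,\qquad 5^\ell\|p\|\pm p\in\cT_\ell\qquad(p\in\R[\x]_{2\ell}).
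\end{equation}

\paragraph{Positive functionals.}
Call $\psi\in\R[\x]_{2N}^*$ \emph{$N$-positive} if it is nonnegative on $\cU_N$. Feasible points of $\Q_n$ are $n$-positive. If $\psi$ is $N$-positive and $\sigma\in\cT_j$, then $\sigma\psi$ is $(N-j)$-positive.

\begin{lemma}\label{kernel}
Let $\psi$ be $N$-positive and $k\le N$. If $q\in\R[\x]_k$ and $\psi(q^2)=0$, then $\psi(qp)=0$ for all $p\in\R[\x]_{2N-k}$. Consequently $\rank\M_k(\sigma\psi)\le\rank\M_k(\psi)$ for all $\sigma\in\cT_{N-k}$.
\end{lemma}
\begin{proof}
We have $0\le\psi(x_i^2h^2)\le\psi(h^2)$ when $\deg h<N$. By induction, $\psi((\x^\alpha q)^2)=0$ for all monomials $\x^\alpha$ of degree at most $N-k$. By Cauchy--Schwarz, $\psi(\x^\alpha q\,\x^\beta)=0$ whenever $\deg\x^\beta\le N$. For the last claim take $p=\sigma q$.
\end{proof}

\paragraph{Variance.}
For $\psi$ $N$-positive with $N\ge1$, let
\[
V(\psi)=\min_{\z\in\R^d}\psi(|\x-\z|^2)\le\psi(1).
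\]
If $\psi(1)=0$ then $\psi=0$ by Lemma~\ref{kernel}, and we discard such functionals. Otherwise the minimum is attained at the \emph{barycenter} $\z=\psi(\x)/\psi(1)$, which lies in $\B$.

\begin{lemma}\label{taylor}
Let $p\in\R[\x]_{2\ell}$, $\z\in\B$ and $\bu=\x-\z$.

(i) For $s\ge2$, the part of $p$ that is homogeneous of degree $s$ in $\bu$ is a sum of at most $C$ terms $\langle\bu^{\otimes i},\A'\bu^{\otimes j}\rangle$ with $1\le i\le j\le\ell$, $i+j=s$ and $\|\A'\|_\op\le C\|p\|$.

(ii) If $\psi$ is $\ell$-positive with barycenter $\z$, then $|\psi(p)-\psi(1)p(\z)|\le C\|p\|V(\psi)$.
\end{lemma}
\begin{proof}
Expanding $((1,\z)+(0,\bu))^{\otimes\ell}$ gives $\w=\sum_{i=0}^\ell\mathbf W_i\bu^{\otimes i}$ with $\|\mathbf W_i\|_\op\le C$. Insert this in $p=\w^T\A\w$. A term $\langle\mathbf b,\bu^{\otimes s}\rangle$ can be rewritten as $\langle\bu,\A'\bu^{\otimes(s-1)}\rangle$ with $\|\A'\|_\op\le|\mathbf b|$. This proves (i). Next, for every $a>0$,
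\begin{equation}\label{amgm}
a|\bu|^{2i}+\frac{\|\A'\|_\op^2}{4a}|\bu|^{2j}\pm\langle\bu^{\otimes i},\A'\bu^{\otimes j}\rangle\quad\text{is SOS}.
\end{equation}
Part (ii) follows, because $\psi(\bu)=0$ and $\psi(|\bu|^{2i})\le10^{i-1}V(\psi)$ for $1\le i\le\ell$ by \eqref{subst}.
\end{proof}

\paragraph{Univariate kernels.}
We record the properties of the Fej\'er and Jackson kernels that we need.

\begin{lemma}\label{uni}
Let $j\ge1$ be an integer.

(i) For $b>0$ there is a square $F\in\R[t]_{2j}$ with $F(0)=1$ such that, on $[0,b]$,
\[
0\le F\le1,\qquad tF\le b/(4j^2),\qquad 1-F\le4j^2t/b.
\]

(ii) There are finitely many reals $t_i$ and $S_i\in\R[t]_j$ with $\sum_iS_i=1$ such that, on $[-2,2]$, $S_i\ge0$ and $\sum_iS_i(t)(t-t_i)^2\le C/j^2$.
\end{lemma}
\begin{proof}
(i) Take $F=G^2$, where $G\in\R[t]_j$ is defined by
\[
G(b\sin^2\alpha)=\frac{\sin(2j+1)\alpha}{(2j+1)\sin\alpha}=\frac{1+2\sum_{i=1}^j\cos2i\alpha}{2j+1}.
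\]
The first two bounds are immediate. The third follows from $1-F\le2(1-G)$ and $1-\cos2i\alpha\le2i^2\sin^2\alpha$.

(ii) Jackson's kernel \cite{DL} is an even trigonometric polynomial $J\ge0$ of degree at most $j$ with $\int J=1$ and $\int(1-\cos\alpha)J(\alpha)\,d\alpha\le C/j^2$, the integrals being over a period. Define $S_\omega\in\R[t]_j$ by $S_\omega(2\cos\alpha)=\frac12(J(\alpha-\omega)+J(\alpha+\omega))$. Then $\int S_\omega\,d\omega=1$. Since $(2\cos\alpha-2\cos\omega)^2\le8(1-\cos(\alpha\pm\omega))$, we also have $\int S_\omega(t)(t-2\cos\omega)^2d\omega\le C/j^2$ on $[-2,2]$. Apply \eqref{hull} to this pair of polynomial-valued integrals.
\end{proof}

\section{Main result}

We prove a weighted form of Theorem~\ref{th1}. The weight is needed to pass from an error bound to exactness.

\begin{theorem}\label{main}
There is $\eps_0>0$, depending only on $\ell$, with the following property. Let $\phi$ be feasible for $\Q_n$, with $\rank\M_n(\phi)\le r$ and $\eps\le\eps_0$. For each $\sigma\in\cT_{\lfloor n/8\rfloor}$ there is a finitely atomic measure $\mu$ on $\B$, of mass $\phi(\sigma)$, such that
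\[
\Big|\phi(\sigma p)-\int p\,d\mu\Big|\le C\eps^2\|p\|\,\phi(\sigma)\quad(p\in\R[\x]_{2\ell}),
\qquad\int\Delta\,d\mu\le C\eps^2\phi(\sigma).
\]
\end{theorem}

Taking $\sigma=1$ gives Theorem~\ref{th1} when $\eps\le\eps_0$. When $\eps>\eps_0$, any Dirac measure on $\K$ will do, by \eqref{bounded}.

\subsection*{Outline of the proof}
The full proof is in Appendix~\ref{appA}. We cut $\phi$ into positive pieces of total variance $O(\eps^2)$ and replace each piece by an atom at its barycenter. There are three steps.
\begin{enumerate}
\item If $\M_k(\psi)$ has rank at most $R$ and $k\ge C\log(2R)$, then reweighting $\psi$ by a power of a Gaussian linear form concentrates it near a line. The rank enters through the matrix Khintchine inequality, and $d$ does not enter.
\item Reweighting does not increase the rank, so this can be repeated on dyadic scales. Degree $O(kJ)$ brings the variance down to $O(J^{-2})$.
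\item The ranks of the matrices $\M_i(\phi)$ must somewhere grow by only $O(r/n)$ per degree. This splits $\phi$ into pieces with $R=O((kr/n)^2+1)$, and replaces $\log r$ by $\log(2+r/n)$.
\end{enumerate}

Several ideas are borrowed. Rounding by reweighting comes from \cite{BKS14,BKS17}, and averages of powers of linear forms are used in \cite{Rez,DW}. Localization followed by a Taylor expansion appears in \cite{ZG,ZB}, with kernels whose width depends on $d$. Truncated analytic square roots are used in \cite{ZG}. Step 3 combines the commuting-operator proof of the flat extension theorem with a stabilizer, as in linear versions of Kneser's theorem \cite{HLX}.

\begin{remark}
One may skip Step 3 and take $k=Cd$ and $R=\binom{k+d}{d}$. So Theorem~\ref{th1} also holds with $\eps=d/n$, whatever the rank. This recovers the order of \cite{FF} and the exponent $2/L$ of \cite[Remark 2.24]{Opt}. In this sense $\log(2+r/n)$ acts as an effective number of variables.
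\end{remark}

Theorem~\ref{th2} is derived in Appendix~\ref{appB}, together with the following version in terms of the usual optimality conditions.

\begin{cor}\label{cor}
Let $\x^*$ be a minimizer of $\P$ with multipliers $\lambda_j\ge0$, so that $\lambda_jg_j(\x^*)=0$ and $\nabla f(\x^*)=\sum_j\lambda_j\nabla g_j(\x^*)$. Suppose that $\Gamma\ge\max(1,\sum_j\lambda_j)$ satisfies
\begin{align}
\nabla^2f-\sum_j\lambda_j\nabla^2g_j+\Gamma\sum_j\lambda_j\nabla g_j\nabla g_j^T&\succeq\Gamma^{-1}\mathbf I&&\text{at }\x^*,\label{hess}\\
f-f^*+\Gamma\Delta&\ge\Gamma^{-1}|\x-\x^*|^2&&\text{on }\B.\label{qg}
\end{align}
Then $\P$ is $C\Gamma^{10}$-regular. Every optimal solution $\phi$ of $\Q_n$ is either evaluation at $\x^*$ or satisfies
\[
\rank\M_n(\phi)>n\big(e^{cn/\Gamma^5}-2\big).
\]
Such a $\Gamma$ exists whenever $\x^*$ is the only minimizer and satisfies strict complementarity and the second-order sufficient condition.
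\end{cor}

\section{The worst case}

This section proves Theorem~\ref{th3}. As in \cite{Stengle}, the obstruction comes from the limited growth of polynomials near an interval. We use it on $2^{d-1}$ concurrent lines at once. Fix $1\le d\le n$ and put
\[
\eta=2^{-20}\,d/n,\qquad h_\z(\x)=|\x|^2-\eta^2-8\eta\langle\z,\x\rangle\quad(|\z|=1).
\]

\begin{lemma}\label{lines}
There is a probability measure $\nu$ on $\{s\y/\sqrt d:|s|\le\frac12,\ \y\in\{\pm1\}^d\}$ with $\int|\x|^2d\nu\le5\eta^2$ and $\M_{n-1}(h_\z\nu)\succeq0$ for every unit vector $\z$.
\end{lemma}
\begin{proof}
Let $k=\lfloor d/256\rfloor$ and $I=\{s\in\R:20\eta\le|s|\le\frac12\}$. For $p=\sum_ip_is^i\in\R[s]_n$ put $\Theta(p)=\sum_{i>k}p_i(2\eta)^i$.

Suppose $|p|\le1$ on $I$. The squares of the even and odd parts of $p$ are polynomials of degree at most $n$ in $s^2$, bounded by $1$ on $[400\eta^2,\frac14]$. Map this interval affinely onto $[-1,1]$. For complex $s$ of modulus $\varrho=2^{10}\eta$, the image of $s^2$ is within $20\varrho^2$ of an endpoint. Bernstein's ellipse inequality \cite{DL} bounds both squares there by $\exp(n\operatorname{arcosh}(1+20\varrho^2))\le e^{8n\varrho}$. Thus $|p(s)|\le2e^{4n\varrho}\le2e^{k+1}$, and Cauchy's estimates give
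\[
|\Theta(p)|\le4(e/512)^{k+1}\le1/32 .
\]
By Hahn--Banach, $\Theta$ is represented by a signed measure on $I$ of total variation at most $1/32$. Hence there is a probability measure $\omega$ on $I$ with $\Theta(p)^2\le2^{-10}\int p^2d\omega$ for all $p\in\R[s]_n$.

Let $\y$ be uniform on $\{\pm1\}^d$. Let $s$ be independent of $\y$, with law proportional to $\delta_{2\eta}+\eta^2s^{-2}\omega$. Take for $\nu$ the law of $s\y/\sqrt d$. The normalizing constant is at least $1$, so $\int|\x|^2d\nu\le5\eta^2$.

Given $q\in\R[\x]_{n-1}$, put $p_\y(s)=q(s\y/\sqrt d)$, $Q(\y)=p_\y(2\eta)$ and $\Omega=\E\int p_\y^2\,d\omega$. Write $Q=Q_0+Q_1$, where $Q_0$ is the orthogonal projection in $L^2(\{\pm1\}^d)$ onto the polynomials of degree at most $k$. Since $Q(\y)-\Theta(p_\y)$ is such a polynomial, $\|Q_1\|_2^2\le2^{-10}\Omega$.

On multilinear polynomials, multiplication by $y_i$ equals $\partial_i+\partial_i^*$, and $\sum_i\|\partial_iQ_0\|_2^2\le k\|Q_0\|_2^2$. With $\zeta=\langle\z,\y\rangle/\sqrt d\in[-1,1]$, this gives $\E[\zeta Q_0^2]\le2\sqrt{k/d}\,\|Q_0\|_2^2$. Therefore
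\[
\E[\zeta Q^2]=\E[\zeta Q_0^2]+\E[\zeta Q_1(Q+Q_0)]\le\tfrac18\|Q\|_2^2+2\|Q_1\|_2\|Q\|_2 .
\]
At $s=2\eta$ we have $h_\z=\eta^2(3-16\zeta)$. So, before normalization, this value of $s$ contributes to $\int h_\z q^2d\nu$ at least
\[
\eta^2\big(\|Q\|_2^2-32\|Q_1\|_2\|Q\|_2\big)\ge-256\eta^2\|Q_1\|_2^2\ge-\eta^2\Omega/4 .
\]
For $s\in I$ we have $h_\z\ge s^2/2$, so these values contribute at least $\eta^2\Omega/2$. The total is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Choose a finite set $Z$ of unit vectors with $\max_{\z\in Z}\langle\z,\x\rangle\ge|\x|/2$ for all $\x$. For every $\tau\in\R$,
\begin{equation}\label{gap}
|\x|^2+16\max\Big\{0,\ \max_{\z\in Z}\big(\tau^2+8\tau\langle\z,\x\rangle-|\x|^2\big)\Big\}\ge16\tau^2 .
\end{equation}
This is clear if $|\x|\ge4|\tau|$. Otherwise the inner maximum is at least $\tau^2$.

(i) Take $d=\min\{n,\,1+\lfloor\log_2(r/(n+1))\rfloor\}$, so that $\eta\ge c\min(1,\eps)$. Minimize $f=|\x|^2$ subject to the ball constraint and $h_\z/2\ge0$ for $\z\in Z$. The measure $\nu$ is feasible for $\Q_n$. It lives on $2^{d-1}$ lines, so $\rank\M_n(\nu)\le(n+1)2^{d-1}\le r$. Finally $\nu(f)\le5\eta^2$, whereas $f+32\Delta\ge16\eta^2$ by \eqref{gap}.

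(ii) Let $\kappa\ge2^{54}$ and $d=\lceil2^{27}n/\sqrt\kappa\rceil\le n$, so that $\kappa\eta^2\ge2^{14}$. In the variables $(\x,t)\in\R^{d+1}$, minimize $f=|\x|^2-40\eta^2t^2$ subject to the nonnegativity of
\[
1-|\x|^2-t^2,\quad \tfrac12\big(|\x|^2-4\eta^2t^2-16\eta t\langle\z,\x\rangle\big)\ \ (\z\in Z),\quad
\pm(x_i^2-x_1^2)\ \ (i\ge2),\quad\pm\tfrac12\big(t^2-\tfrac t2\big).
\]
By \eqref{gap} with $\tau=2\eta t$, we have $f+32\Delta\ge24\eta^2t^2$. So $f^*=0$, and the origin is the only minimizer. Moreover \eqref{growth} holds with $\theta=1/32$ and $D=\eta^2t^2/32$. Also
\[
32(\theta f-D+\kappa D^2)=|\x|^2+\Big(\frac{\kappa\eta^2}{128}-41\Big)\eta^2t^2+\frac{\kappa\eta^4}{32}\Big(t^2+\frac t2\Big)\Big(t^2-\frac t2\Big).
\]
This lies in $\cQ_3$, because $t^2+t/2$ is a difference of two squares of quadratics. Hence the problem is $\kappa$-regular.

The measure $\nu\otimes\delta_{1/2}$ is feasible for $\Q_n$, so $\rho_n\le-5\eta^2<f^*$. For any feasible $\phi$, the kernel of $\M_n(\phi)$ contains all multiples of $x_i^2-x_1^2$ and $t^2-t/2$ of degree at most $n$. The quotient is spanned by monomials that are squarefree in $t,x_2,\ldots,x_d$. So the rank is at most $(n+1)2^d\le2(n+1)e^{Cn/\sqrt\kappa}$.
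\end{proof}

\section{Conclusion}

In the presence of a ball constraint, the linear rank condition of \cite{L25} is the first point of a scale that extends to exponential rank. The worst-case error along this scale is of order $n^{-2}\log^2(2+r/n)$, and for $\kappa$-regular problems the threshold for exactness is of order $n\exp(\Theta(n/\sqrt\kappa))$. Our arguments use the exact rank. We do not know whether a numerical rank can replace it, nor whether Corollary~\ref{cor} has an analogue that is uniform in the number of isolated minimizers.

\appendix
\section{Proof of Theorem \ref{main}}\label{appA}

\subsection*{Step 1: concentration near a line}

\begin{lemma}\label{direction}
Let $\Lambda$ be a linear functional on the forms of degree $2k$ in $\bu\in\R^d$, nonnegative on squares. Suppose that $p\mapsto\Lambda(|\bu|^2p^2)$, on forms of degree $k-1$, and $q\mapsto\Lambda(q^2)$, on forms of degree $k$, both have rank at most $R$, where $R\ge1$. If $k\ge400\log(2R)$, there are finitely many SOS forms $P_a$ of degree $2k-2$ and unit vectors $\e_a$ with
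\[
\sum_aP_a=|\bu|^{2k-2},\qquad\sum_a\Lambda\big(P_a\langle\e_a,\bu\rangle^2\big)\ge\tfrac78\Lambda(|\bu|^{2k}).
\]
\end{lemma}
\begin{proof}
The case $\Lambda(|\bu|^{2k})=0$ is trivial, so let $\Lambda(|\bu|^{2k})=1$. Let $H,H'$ be the Euclidean spaces obtained from the two quadratic forms by dividing out their kernels. Multiplication by $u_i$ defines maps $X_i:H\to H'$ with $\sum_iX_i^*X_i=\mathbf I$. Lagrange's identity
\[
|\bu|^2\sum_ip_i^2-\Big(\sum_iu_ip_i\Big)^2=\sum_{i<j}(u_ip_j-u_jp_i)^2
\]
shows that $(p_i)_i\mapsto\sum_iX_ip_i$ is a contraction. That is, $\sum_iX_iX_i^*\preceq\mathbf I$.

Put $G(\xi)=\|\sum_i\xi_iX_i\|_\op$. This seminorm is at most $|\xi|$, so it is $1$-Lipschitz. Let $\xi$ be a standard Gaussian vector in $\R^d$. The matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} states that
\[
(\E G)^2\le2\max\Big\{\Big\|\sum_iX_i^*X_i\Big\|_\op,\Big\|\sum_iX_iX_i^*\Big\|_\op\Big\}\log(\dim H+\dim H').
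\]
Hence
\begin{equation}\label{nck}
\E G\le\sqrt{2\log(2R)} .
\end{equation}

Define
\[
Y(\xi)=\frac{\Lambda(\langle\xi,\bu\rangle^{2k})}{(2k-1)!!}\ge0,\qquad
\mathbf S(\xi)=\frac{\Lambda(\langle\xi,\bu\rangle^{2k-2}\bu\bu^T)}{(2k-3)!!}\succeq0,\qquad
\alpha=\E\|\mathbf S\|_\op .
\]
Since $\E\langle\xi,\bu\rangle^{2i}=(2i-1)!!\,|\bu|^{2i}$, we have $\E Y=\E\operatorname{tr}\mathbf S=1$. The operator $\sum_i\xi_iX_i$ maps $\langle\xi,\bu\rangle^{k-1}$ to $\langle\xi,\bu\rangle^k$, so $(2k-1)Y\le G^2\operatorname{tr}\mathbf S$. Thus $(2k-1)^{1/3}Y\le(GY)^{2/3}(\operatorname{tr}\mathbf S)^{1/3}$, and H\"older's inequality gives
\begin{equation}\label{tilt}
\E[GY]\ge\sqrt{2k-1}.
\end{equation}

Apply Cauchy--Schwarz for $\Lambda$ to $\langle\xi,\bu\rangle^k$ and $\langle\xi,\bu\rangle^{k-1}\langle\e,\bu\rangle$, for unit vectors $\e$. This yields
\[
|\nabla Y|\le\frac{2k}{\sqrt{2k-1}}\sqrt{Y\,\|\mathbf S\|_\op}.
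\]
Let $\xi'$ be an independent copy of $\xi$. The Gaussian covariance identity (see \cite{BGH}) gives
\[
\E[GY]-\E G\,\E Y=\int_0^1\E\big\langle\nabla G(t\xi+\sqrt{1-t^2}\,\xi'),\nabla Y(\xi)\big\rangle\,dt
\le\E|\nabla Y|\le\frac{2k\sqrt\alpha}{\sqrt{2k-1}} .
\]
Together with \eqref{nck} and \eqref{tilt}, this implies
\[
\sqrt\alpha\ge1-\frac1{2k}-\sqrt{\frac{\log(2R)}k}\ge1-\frac1{500}-\frac1{20}.
\]
So $\alpha\ge7/8$.

Now apply \eqref{hull} to $\xi\mapsto(\langle\xi,\cdot\rangle^{2k-2},\|\mathbf S(\xi)\|_\op)$. It gives finitely many points $\xi_a$ and weights $\pi_a\ge0$ that reproduce both means. Take $P_a=\pi_a\langle\xi_a,\bu\rangle^{2k-2}/(2k-3)!!$, and let $\e_a$ be a top unit eigenvector of $\mathbf S(\xi_a)$.
\end{proof}

\subsection*{Step 2: reduction of the variance}

\begin{lemma}\label{localize}
Let $\psi$ be $N$-positive with $\rank\M_k(\psi)\le R$, where $R\ge1$ and $k\ge400\log(2R)$. Let $j,J\ge1$ be integers.

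(i) If $N\ge5kj+2$, there is a partition $(\tau_a)$ in $\cT_{5kj}$ with
\[
\sum_aV(\tau_a\psi)\le\tfrac18V(\psi)+Cj^{-2}\psi(1).
\]

(ii) If $N\ge10kJ+2$, there is a partition $(\tau_a)$ in $\cT_{10kJ}$ with $\sum_aV(\tau_a\psi)\le CJ^{-2}\psi(1)$.
\end{lemma}
\begin{proof}
(i) Let $\z$ be the barycenter of $\psi$, and put $\bu=\x-\z$. Take $F$ from Lemma~\ref{uni}(i) with $b=10$, and define
\[
B=\sum_{i=k+1}^{2k}\binom{2k}{i}F^i(1-F)^{2k-i},\qquad A=1-B.
\]
These univariate polynomials have degree at most $4kj$. On $[0,10]$, $B$ is the probability that a binomial variable with mean $2kF$ exceeds $k$. So $A,B\ge0$ there, and $B\le2F$ by Markov's inequality. In particular $tB\le5/j^2$. Moreover $(1-F)^k$ divides $A$, and $F(0)=1$. Hence $A=t^{k-1}W$ for a polynomial $W$ that is nonnegative on $[0,10]$.

From now on substitute $t=|\bu|^2$. By \eqref{subst}, $A,B\in\cT_{4kj}$, $W\in\cT_{4kj-k+1}$, and
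\[
V(B\psi)\le\psi(tB)\le5j^{-2}\psi(1).
\]

Define $\Lambda(P)=\psi(W\,P(\bu))$ on forms of degree $2k$. By Lemma~\ref{kernel}, $\M_k(W\psi)$ and $\M_k(tW\psi)$ have rank at most $R$. So Lemma~\ref{direction} provides $P_a$ and $\e_a$. With $S_i,t_i$ from Lemma~\ref{uni}(ii), set
\[
\tau_{ai}=W\,P_a(\bu)\,S_i(\langle\e_a,\x\rangle)\in\cT_{5kj},\qquad
\z_{ai}=\z+(t_i-\langle\e_a,\z\rangle)\e_a .
\]
The $\tau_{ai}$ sum to $A$, so together with $B$ they form a partition. We have
\[
|\x-\z_{ai}|^2=|\bu|^2-\langle\e_a,\bu\rangle^2+(\langle\e_a,\x\rangle-t_i)^2 .
\]
By \eqref{subst}, $Cj^{-2}-\sum_iS_i(\langle\e_a,\x\rangle)(\langle\e_a,\x\rangle-t_i)^2\in\cT_{j+2}$. Since $WP_a\in\cT_{4kj}$, it follows that
\begin{align*}
\sum_{a,i}V(\tau_{ai}\psi)
&\le\sum_a\Lambda\big(P_a(|\bu|^2-\langle\e_a,\bu\rangle^2)\big)+Cj^{-2}\sum_a\psi(WP_a)\\
&\le\tfrac18\psi(tA)+Cj^{-2}\psi(A)\ \le\ \tfrac18V(\psi)+Cj^{-2}\psi(1).
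\end{align*}

(ii) Let $2^s\le J<2^{s+1}$. For $i=0,\ldots,s$ in turn, apply (i) with $j=2^i$ to every current piece. The resulting products form a partition in $\cT_{5k(2^{s+1}-1)}\subset\cT_{10kJ}$. The degree hypothesis of (i) holds at each stage, and the rank hypothesis persists by Lemma~\ref{kernel}. The total variance $V_i$ after stage $i$ satisfies
\[
V_i\le\tfrac18V_{i-1}+C4^{-i}\psi(1),\qquad V_{-1}\le\psi(1).
\]
Taking $C\ge1$, induction gives $V_i\le2C4^{-i}\psi(1)$.
\end{proof}

\subsection*{Step 3: splitting at a nearly flat degree}

\begin{lemma}\label{split}
Let $\phi\ne0$ be $n$-positive with $\rank\M_n(\phi)\le r$, and let $1\le k\le n/8$. There are finitely many polynomials $q_a$ of degree at most $n/4$ such that
\[
\phi(p)=\sum_a\phi(q_a^2p)\quad(p\in\R[\x]_n),\qquad\rank\M_k(q_a^2\phi)\le1+(8kr/n)^2 .
\]
\end{lemma}
\begin{proof}
Let $H_i$ be the image of $\R[\x]_i$ in $\R[\x]_n/\ker\M_n(\phi)$, with inner product $\phi(pq)$. The interval $[0,n/4]$ contains $\lfloor n/(8k)\rfloor\ge n/(16k)$ consecutive intervals of length $2k$. So there is an integer $h$ with $k\le h\le n/4-k$ and
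\[
\dim H_{h+k}-\dim H_{h-k}\le16kr/n.
\]
By Lemma~\ref{kernel}, multiplication by $s\in\R[\x]_k$ is a well-defined map $H_h\to H_{h+k}$. It sends $H_{h-k}$ into $H_h$. We obtain a linear map
\[
\R[\x]_k\longrightarrow\mathrm{Hom}(H_h/H_{h-k},\,H_{h+k}/H_h).
\]
Its kernel $\mathcal S=\{s:sH_h\subset H_h\}$ has codimension at most $(8kr/n)^2$.

Each $s\in\mathcal S$ acts on $H_h$ as a symmetric operator. These operators commute, because $\langle sq,s'q'\rangle=\phi(ss'qq')$ is symmetric in $s,s'$. Decompose $1=\sum_aq_a$ along their joint eigenspaces, which correspond to distinct linear functionals $\chi_a$ on $\mathcal S$. Choose representatives $q_a\in\R[\x]_h$ whose sum is exactly $1$.

For $s\in\mathcal S$, the polynomial $(s-\chi_a(s))q_a$ has degree at most $n/4$ and lies in $\ker\M_n(\phi)$. By Lemma~\ref{kernel}, for all $p\in\R[\x]_n$,
\[
\chi_a(s)\,\phi(q_aq_bp)=\phi(sq_aq_bp)=\chi_b(s)\,\phi(q_aq_bp).
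\]
Thus $\phi(q_aq_bp)=0$ for $a\ne b$, and expanding $(\sum_aq_a)^2p$ gives the first claim. For the second, $\ker\M_k(q_a^2\phi)$ contains $\ker\chi_a$, which has codimension at most one in $\mathcal S$.
\end{proof}

\subsection*{Step 4: construction of the measure}

Put $k=\lceil C_0\log(2+r/n)\rceil$ and $R=1+(8kr/n)^2$. Since $2R\le128k^2(2+r/n)^2$, a large absolute constant $C_0$ ensures $k\ge400\log(2R)$. We have $k\le Cn\eps$ and $n\ge(\log2)/\eps$. So for $\eps_0$ small, $n\ge\max(80k,16\ell)$. Put $J=\lfloor n/(80k)\rfloor$. Then $J\ge c/\eps$.

Take the $q_a$ of Lemma~\ref{split}. Each $\sigma q_a^2\phi$ is $\lceil5n/8\rceil$-positive, and its degree-$k$ moment matrix has rank at most $R$ by Lemma~\ref{kernel}. Apply Lemma~\ref{localize}(ii) to it, and multiply the resulting partition by $\sigma q_a^2$. Collecting these products over all $a$ gives a finite family $\tau_i\in\cT_{\lfloor n/2\rfloor}$ with
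\begin{equation}\label{pieces}
\sum_i\phi(\tau_ip)=\phi(\sigma p)\quad(p\in\R[\x]_{2\ell}),\qquad
\sum_iV(\tau_i\phi)\le C\eps^2\phi(\sigma).
\end{equation}
Let $\z_i\in\B$ be the barycenter of $\tau_i\phi$, and set $\mu=\sum_i\phi(\tau_i)\delta_{\z_i}$. Its mass is $\phi(\sigma)$. The first estimate of Theorem~\ref{main} follows from \eqref{pieces} and Lemma~\ref{taylor}(ii).

It remains to treat the constraints. The $\tau_i$ need not be SOS, so $\phi(\tau_ig_j)$ could be negative. We claim that, with $M=\lfloor n/8\rfloor$,
\begin{equation}\label{almost}
\phi(\tau g_j)\ge-C4^{-M}\phi(\tau)\qquad(\tau\in\cT_{\lfloor n/2\rfloor},\ 1\le j\le m).
\end{equation}
Write $\tau=\sigma_0+\sigma_1(4-|\x|^2)$. Let $T$ be the degree-$M$ Taylor polynomial of $\sqrt{4-t}$ at $0$. On $[0,1]$ we have $|T^2-(4-t)|\le\beta:=2\cdot4^{-M}$. By \eqref{subst}, the polynomial $E=T(|\x|^2)^2-(4-|\x|^2)$ satisfies $\beta\pm E\in\cU_{2M}$. With \eqref{bounded},
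\[
2^\ell\beta-Eg_j=\tfrac12(\beta-E)(2^\ell+g_j)+\tfrac12(\beta+E)(2^\ell-g_j)\in\cU_{2M+\ell}.
\]
Now $\tau g_j=(\sigma_0+\sigma_1T(|\x|^2)^2)g_j-\sigma_1Eg_j$, and $n/2+2M+\ell\le n$. The first term lies in $\cQ_n$. Hence $\phi(\tau g_j)\ge-2^\ell\beta\,\phi(\sigma_1)$. Since $3\phi(\sigma_1)\le\phi(\tau)$, this proves \eqref{almost}.

By \eqref{almost} and Lemma~\ref{taylor}(ii), for all $i$ and $j$,
\[
-\phi(\tau_i)g_j(\z_i)\le C4^{-M}\phi(\tau_i)+CV(\tau_i\phi).
\]
The right side is nonnegative and independent of $j$, so it bounds $\phi(\tau_i)\Delta(\z_i)$. Sum over $i$, and use \eqref{pieces} and $4^{-M}\le Cn^{-2}\le C\eps^2$. \qed

\section{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}\label{appB}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) With $\mu$ from Theorem~\ref{th1},
\[
\phi(f)\ge\int f\,d\mu-C\eps^2\ge\int(f+\lambda\Delta)\,d\mu-C(1+\lambda)\eps^2 .
\]
Since $\|f\|\le1$, $f$ is $C$-Lipschitz on $\B$. Under the additional hypothesis, $f\ge f^*-C(\gamma\Delta)^{1/L}$ on $\B$. Integrate and apply Jensen's inequality.

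(ii) Condition \eqref{exprank} says that $\eps\le c/\sqrt\kappa$. Take $F$ from Lemma~\ref{uni}(i) with $b=5^\ell$ and $j=\lceil\sqrt{b\kappa}\rceil$. On $[0,b]$,
\[
\kappa t^2F(t)\le t/4,\qquad 0\le1-F(t)\le16\kappa t.
\]
For $c$ small we have $\eps\le\eps_0$ and $(2j+3)\ell\le n/8$. Both $D$ and $b-D$ lie in $\cT_\ell$, by \eqref{bounded}. So \eqref{subst} shows that $\sigma=1-F(D)$ lies in $\cT_{\lfloor n/8\rfloor}$, and that
\[
\kappa\,\phi(D^2F(D))\le\phi(D)/4,\qquad\phi(\sigma)\le16\kappa\,\phi(D).
\]

Put $p=\theta(f-f^*)-D$, so that $\|p\|\le C$. Since $F(D)$ is a square, \eqref{local} gives $F(D)(p+\kappa D^2)\in\cQ_n$. Hence
\[
\phi(F(D)\,p)\ge-\phi(D)/4 .
\]
By \eqref{growth}, $p\ge-\Delta$ on $\B$. Theorem~\ref{main} with the weight $\sigma$ therefore gives
\[
\phi(\sigma p)\ge-C\eps^2\phi(\sigma)\ge-16C\eps^2\kappa\,\phi(D)\ge-\phi(D)/4
\]
for $c$ small. Adding the two bounds yields $\theta(\phi(f)-f^*)\ge\phi(D)/2\ge0$. If $\phi$ is optimal, the left side is at most zero, so both sides vanish.
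\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\bu=\x-\x^*$ and
\[
h=\sum_j\lambda_jg_j(1-\Gamma g_j/4)^2\in\cQ_{3\ell},\qquad p=f-f^*-h .
\]
Then $p(\x^*)=0$, $\nabla p(\x^*)=0$, and $\nabla^2p(\x^*)$ is the matrix in \eqref{hess}. So the quadratic part of $p$ in $\bu$ exceeds $|\bu|^2/(2\Gamma)$ by an SOS.

Taking tensor products of the matrices that represent $g_j$ shows that $\|p\|\le C\Gamma^3$, where the norm is defined with $3\ell$ in place of $\ell$. Apply Lemma~\ref{taylor}(i), also with $3\ell$. Every term of degree at least three has $i\ge1$ and $j\ge2$. Use \eqref{amgm} with $a=c/\Gamma$, and note that $10^{i-1}|\bu|^2-|\bu|^{2i}$ and $10^{j-2}|\bu|^4-|\bu|^{2j}$ lie in $\cT_{3\ell}$. We obtain
\begin{equation}\label{quartic}
p-\frac{|\bu|^2}{4\Gamma}+C\Gamma^7|\bu|^4\in\cT_{3\ell}.
\end{equation}
Thus \eqref{local} holds with $\theta=1/\Gamma$, $D=|\bu|^2/(4\Gamma^2)$ and $\kappa=C\Gamma^{10}$. Here $\|D\|\le1$, and \eqref{growth} follows from \eqref{qg}.

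If an optimal $\phi$ satisfies \eqref{exprank}, then $\phi(|\bu|^2)=0$ by Theorem~\ref{th2}(ii). By Lemma~\ref{kernel}, $\phi(u_iq)=0$ for all $i$ and all $q\in\R[\x]_{2n-1}$. So $\phi$ is evaluation at $\x^*$.

For the last claim, note that \eqref{hess} and \eqref{qg} persist when $\Gamma$ increases. Strict complementarity and the second-order condition give \eqref{hess} for large $\Gamma$, by Finsler's lemma. Fix such a value. The derivation of \eqref{quartic} used only \eqref{hess}, and on $\B$ the polynomial $h$ is bounded below by a multiple of $-\Delta$. So, after increasing $\Gamma$, \eqref{qg} holds in an open neighborhood of $\x^*$ in $\B$. On the rest of $\B$ we have $f>f^*$ wherever $\Delta=0$. By compactness, a further increase of $\Gamma$ gives \eqref{qg} there too.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BKS14} B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC 2014; arXiv:1312.6652.
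\bibitem{BKS17} B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017; arXiv:1701.06321.
\bibitem{Blek} G. Blekherman. Positive Gorenstein ideals. Proc. Amer. Math. Soc. 143 (2015).
\bibitem{BSV} G. Blekherman, R. Sinn, M. Velasco. Do sums of squares dream of free resolutions? SIAM J. Appl. Algebra Geom. 1 (2017).
\bibitem{Opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
\bibitem{BGH} S. Bobkov, F. G\"otze, C. Houdr\'e. On Gaussian and Bernoulli covariance representations. Bernoulli 7 (2001).
\bibitem{BH} F. Brand\~ao, A. Harrow. Quantum de Finetti theorems under local measurements with applications. Comm. Math. Phys. 353 (2017).
\bibitem{CF} R. Curto, L. Fialkow. Truncated $K$-moment problems in several variables. J. Operator Theory 54 (2005).
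\bibitem{DL} R. DeVore, G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DW} A. Doherty, S. Wehner. Convergence of SDP hierarchies for polynomial optimization on the hypersphere. arXiv:1210.5048.
\bibitem{FF} K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190 (2021).
\bibitem{HLX} X.-D. Hou, K. H. Leung, Q. Xiang. A generalization of an addition theorem of Kneser. J. Number Theory 97 (2002).
\bibitem{JWX} F. G. Jeronimo, P. Wu, H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.
\bibitem{L01} J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11 (2001).
\bibitem{L25} J. B. Lasserre. Rank conditions for exactness of semidefinite relaxations in polynomial optimization. arXiv:2501.06052.
\bibitem{Nie} J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. 146 (2014).
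\bibitem{Order} Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy. Preprint, arXiv:2612.20930.
\bibitem{Rez} B. Reznick. Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220 (1995).
\bibitem{Stengle} G. Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. J. Complexity 12 (1996).
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8 (2015).
\bibitem{ZB} J. A. Zeiss, M. Berta. The power of PPT in quantum de Finetti theorems. arXiv:2612.25029.
\bibitem{ZG} Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.
\end{thebibliography}
\end{document}
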